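\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}

\title{A Bregman extragradient method without Lipschitz constants\\ for monotone congestion equilibria and their selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

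\begin{document}
\maketitle

\begin{abstract}
We study monotone variational inequalities over a product of simplices in $\R^n$, such as traffic equilibrium problems with asymmetric costs, and the bilevel problem of selecting one of their solutions. We assume neither Lipschitz continuity nor a potential. Instead, the cost operator is monotone on $\R^n_+$, positive and nondecreasing, and has elasticity at most $d$. We propose an explicit extragradient method in a Bregman geometry that couples flows and prices. After $\OO(d^3\veps^{-1}\log^5(2ndR/\veps))$ cost evaluations, the average cost of every commodity is within a factor $1+\veps$ of its cheapest route. Here $R$ measures the range of the demand-weighted costs. For fixed $d$, a lower bound for deterministic methods in dimension $\Theta(\veps^{-2})$ matches this up to logarithms. For a nonnegative upper-level operator of the same type, we obtain relative feasibility gap $\veps$ and a one-sided normalized optimality gap $\veps_H$ with $\widetilde{\OO}(1/(\veps\veps_H))$ evaluations, again for fixed $d$. No Lipschitz constant or diameter appears in these bounds.
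\end{abstract}

\section{Introduction}

Let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$ into nonempty sets, and let
\[
X\coloneqq\Big\{x\in\R^n_+\ \Big|\ \sum_{i\in I_r}x_i=1,\ r=1,\dots,m\Big\}.
\]
Given monotone operators $F$ and $H$, we are interested in computing a point of
\begin{equation}\label{eq:Q}
Q\coloneqq\{x\in X\mid \inner{F(x)}{y-x}\ge0\ \text{ for all } y\in X\},\tag{VIP($F,X$)}
\end{equation}
and in the associated selection problem
\begin{equation}\label{eq:bilevel}
\text{find } x\in Q\ \text{ with }\ \inner{H(x)}{y-x}\ge0\ \text{ for all } y\in Q.\tag{VIP($H,Q$)}
\end{equation}
We use the language of traffic assignment. The index $r$ is a commodity (an origin-destination pair), $I_r$ is its set of routes, $x_i$ is the fraction of its demand on route $i$, and $F_i(x)$ is the demand-weighted cost of that route. Then $Q$ is the set of Wardrop equilibria. When roads or user classes affect one another asymmetrically, $F$ is not a gradient, and the variational inequality is the standard model \citep{Smith79,Dafermos80,ND84}.

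The basic first-order tools are the extragradient method \citep{Kor76} and its Bregman version \citep{Nem04}, whose complexity is proportional to a Lipschitz constant of $F$. For \ref{eq:bilevel}, \citet{SY25} applied extragradient steps to $F+\eta_kH$ and obtained the rates $\OO(k^{-b})$ and $\OO(k^{-(1-b)})$ for the lower- and upper-level dual gaps, where $0<b<1$. Inertial, double-loop and fast diagonal schemes were later developed by \citet{ACF25}, \citet{CMS25} and \citet{BCCH26}. All of them assume Lipschitz continuity of the operators that are evaluated explicitly.

Our starting point is the work of \citet{CHF26}, who carried these rates over to Bregman geometry and formed the base point of each step in the dual space. They observed that the entropy performs much better than the Euclidean distance on a traffic network. Their bounds do not cover that experiment: the entropy has infinite Bregman diameter, and nonlinear polynomial travel times are not globally Lipschitz. They leave the removal of the Lipschitz assumption, through some form of relative smoothness, as an open direction.

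Abstract conditions of this kind are available \citep{LFN18,ABM19,CST21}. The difficulty is to find a geometry in which they hold with a constant that is not governed by the capacities, the demands or the size of the network. For separable costs, \citet{FRV10} showed that the speed of certain rerouting dynamics is controlled by the \emph{elasticity} of the costs, which for a polynomial with nonnegative coefficients is at most its degree. Their analysis rests on a potential function. Width-independent methods for positive linear programs are similar in spirit; see \citet{Young14} and \citet{DK26}. For general monotone congestion costs, we know of no earlier bound that is polylogarithmic in both the dimension and the range of the data.

We prove such a bound by means of two ideas. The first is that monotonicity converts bounded elasticity, which is an $\ell_\infty$ property, into a local Lipschitz estimate in a weighted $\ell_2$ norm, at the loss of one logarithm. The weights depend on the current costs, so each commodity needs its own stepsize, and this stepsize has to move up and down with its cost level. Such changes normally destroy the telescoping in the convergence proof. The second idea is to make the inverse stepsize $T_r=e^{\nu_r}$ a coordinate of the geometry. We run the extragradient method in the dual space of
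\begin{equation}\label{eq:psi}
\psi(c,\nu)\coloneqq\sum_{r=1}^m T_r\Big(\Lambda+\sum_{i\in I_r}e^{-c_i/T_r}\Big),\qquad T_r=e^{\nu_r},
\end{equation}
where $\Lambda$ is a logarithmic parameter. The derivatives in $c$ give logit route flows, and the derivatives in $\nu$ give the multipliers of the demand constraints. Regularizers that couple primal and dual variables were used for linear programs by \citet{Sherman17} and \citet{BSW19}, and \eqref{eq:psi} is inspired by them. The linear convergence of regularized Bregman extragradient steps follows the pattern of \citet{CST21} and \citet{CWC21}.

\medskip
\noindent{\bf Main contributions.}
Let $F$ be monotone, positive and nondecreasing on $\R^n_+$, with elasticity at most $d$ and range $R$ (Assumption~\ref{as:F}).
\begin{itemize}
\item \textbf{Complexity without Lipschitz constants.} With $\OO(d^3\veps^{-1}\log^5(2ndR/\veps))$ evaluations of $F$, we find a feasible flow in which \emph{every} commodity pays on average at most $1+\veps$ times the cost of its best route (Theorem~\ref{th:main}). The output is the normalized last iterate of a single-loop method.
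\item \textbf{Equilibrium selection.} If $H$ is nonnegative and has the same monotonicity and elasticity properties, then for fixed $d$ and a prescribed budget $k$ we recover the rates $k^{-b}$ and $k^{-(1-b)}$ up to logarithms (Theorem~\ref{th:bilevel}). Both Lipschitz constants and the diameter disappear, and the bounds hold for the primal gaps, which dominate the dual ones.
\item \textbf{A lower bound.} Every deterministic method needs $\Omega(1/\veps)$ evaluations to compute such an equilibrium, already for affine costs with $d=1$, $R=35$ and $n=\Theta(\veps^{-2})$ (Theorem~\ref{th:lower}).
\end{itemize}

\noindent{\bf Organization of the paper.}
Section~\ref{sec:pre} states the assumptions and proves the local Lipschitz estimate. Section~\ref{sec:alg} describes the method and its geometry. Section~\ref{sec:conv} contains the upper and lower complexity bounds. Section~\ref{sec:app} discusses Nash and traffic equilibrium problems, and Section~\ref{sec:concl} lists what remains open.

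\section{General notation and preliminaries}\label{sec:pre}

We write $\one$ for the all-ones vector. Inequalities between vectors and logarithms of vectors are taken componentwise. An operator $F$ is \emph{monotone} if $\inner{F(x)-F(y)}{x-y}\ge0$, and \emph{nondecreasing} if $x\le y$ implies $F(x)\le F(y)$. Complexity is the number of operator evaluations, in exact real arithmetic. The symbol $\OO$ hides absolute constants, and $\widetilde\OO$ also hides logarithms. For positive vectors $a,b$, we use
\begin{equation}\label{eq:KL}
\KL(a,b)\coloneqq\sum_i\Big(a_i\log\frac{a_i}{b_i}-a_i+b_i\Big)\ \ge\ \sum_i(\sqrt{a_i}-\sqrt{b_i})^2,
\end{equation}
where the inequality follows from $\log t\le t-1$ at $t=\sqrt{b_i/a_i}$.

\begin{assumption}\label{as:F}
The operator $F\colon\R^n_+\to\R^n$ satisfies the following, for known numbers $d,R\ge1$:
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item $F$ is monotone on $\R^n_+$;
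\item $F$ is nondecreasing;
\item $F$ has elasticity at most $d$, that is, $F(tx)\le t^dF(x)$ for all $x\in\R^n_+$ and $t\ge1$;
\item $F(0)\ge\one$ and $F(4\cdot\one)\le R\one$.
\end{enumerate}
\end{assumption}

Whenever $F(0)>0$, condition (d) is obtained by dividing $F$ by $\min_iF_i(0)$. Conditions (b) and (c) give
\begin{equation}\label{eq:loglip}
\norm{\log F(x')-\log F(x)}_\infty\le d\,\norm{\log x'-\log x}_\infty\qquad\text{for all }x,x'>0,
\end{equation}
since $x'\le tx$ with $t\ge 1$ implies $F(x')\le F(tx)\le t^dF(x)$. In particular, $F$ is locally Lipschitz on the open orthant. It need not be Lipschitz on $X$.

For $y\in X$, let
\[
W(y)\coloneqq\inner{F(y)}{y},\qquad V(y)\coloneqq\min_{x\in X}\inner{F(y)}{x}=\sum_{r=1}^m\min_{i\in I_r}F_i(y).
\]
The \emph{primal gap} is $W(y)-V(y)$. The \emph{dual gap} is $\Gap(y,F,X)\coloneqq\sup_{x\in X}\inner{F(x)}{y-x}$, and $\Gap(y,H,Q)$ is defined likewise. By monotonicity, a dual gap never exceeds the corresponding primal gap.

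\begin{definition}
A point $y\in X$ is an \emph{$\veps$-equilibrium} of $F$ if
\[
\sum_{i\in I_r}y_iF_i(y)\le(1+\veps)\min_{i\in I_r}F_i(y)\qquad\text{for every }r=1,\dots,m.
\]
\end{definition}

Summing over $r$ gives $W(y)-V(y)\le\veps V(y)$. The definition is stronger than this, because it also applies to commodities whose share of the total cost is negligible.

The next lemma is the source of all our smoothness estimates. Its proof uses a standard decomposition into level sets; compare \citet{BL06}.

\begin{lemma}\label{lem:matrix}
Let $w\in\R^n$ be positive. Let $M\in\R^{n\times n}$ have nonnegative entries, with $M\one\le dw$ and $M+M^\top$ positive semidefinite. Then, for all $f,g\in\R^n$,
\[
|f^\top Mg|\le d\kappa\Big(\sum_iw_if_i^2\Big)^{1/2}\Big(\sum_iw_ig_i^2\Big)^{1/2},\qquad \kappa\coloneqq2+\frac12\log\frac{\sum_iw_i}{\min_iw_i}.
\]
\end{lemma}

\begin{proof}
Since $M$ is nonnegative, we may assume $f,g\ge0$. Let $S\coloneqq M+M^\top$, and consider the seminorm $|f|_S\coloneqq(f^\top Sf)^{1/2}$. We have $f^\top Mg\le f^\top Sg\le|f|_S|g|_S$, so it suffices to prove $|f|_S^2\le d\kappa\sum_iw_if_i^2$.

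Order the indices so that $f_1\ge\dots\ge f_n\ge f_{n+1}\coloneqq0$. Let $\mu_k\coloneqq w_1+\dots+w_k$ and $\mu_0\coloneqq0$, and let $\one_k$ be the indicator vector of $\{1,\dots,k\}$. The bound on the row sums gives $|\one_k|_S^2\le2d\mu_k$. From $f=\sum_k(f_k-f_{k+1})\one_k$, we get
\[
|f|_S\le\sqrt{2d}\sum_kf_k(\sqrt{\mu_k}-\sqrt{\mu_{k-1}})\le\sqrt{2d}\Big(\sum_kw_kf_k^2\Big)^{1/2}\Big(\sum_k\frac{(\sqrt{\mu_k}-\sqrt{\mu_{k-1}})^2}{w_k}\Big)^{1/2}.
\]
The first term of the last sum equals $1$. For $k\ge2$, the Cauchy--Schwarz inequality applied to $\int_{\mu_{k-1}}^{\mu_k}dt/(2\sqrt t)$ bounds the $k$th term by $\frac14\log(\mu_k/\mu_{k-1})$. Hence that sum is at most $\kappa/2$.
\end{proof}

Semidefiniteness is essential here. For $w=\one$, the matrix whose first column is $\one$ and whose other columns vanish has row sums $1$ and norm $\sqrt n$.

\begin{proposition}\label{pr:local}
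Let Assumption~\ref{as:F} hold, let $x>0$, and let $\kappa(x)$ be the number $\kappa$ of Lemma~\ref{lem:matrix} for $w_i=x_iF_i(x)$. If $x'>0$ and $\norm{\log x'-\log x}_\infty<1/(100d)$, then
\[
\sum_i\frac{x_i}{F_i(x)}\big(F_i(x')-F_i(x)\big)^2\le\big(1.1\,d\kappa(x)\big)^2\sum_i\frac{F_i(x)}{x_i}(x_i'-x_i)^2.
\]
\end{proposition}

\begin{proof}
Put $\norm{a}_x^2\coloneqq\sum_iF_i(x)a_i^2/x_i$, and let $U$ be the open box of all $x'$ allowed in the statement. By Rademacher's theorem, $F$ has a Jacobian $J$ at almost every $\tilde x\in U$. Conditions (a)--(c) show that $J+J^\top$ is positive semidefinite, that $J$ is nonnegative, and that $J\tilde x\le dF(\tilde x)$. Lemma~\ref{lem:matrix} with $M_{ij}=\tilde x_iJ_{ij}\tilde x_j$ yields
\[
|a^\top Jb|\le d\kappa(\tilde x)\norm{a}_{\tilde x}\norm{b}_{\tilde x}\qquad\text{for all }a,b\in\R^n.
\]
By \eqref{eq:loglip}, we have $\norm{\cdot}_{\tilde x}^2\le e^{0.02}\norm{\cdot}_x^2$ and $\kappa(\tilde x)\le\kappa(x)+0.02$. So the norm of $J$, from $\norm{\cdot}_x$ to its dual norm, is at most $1.1\,d\kappa(x)$ almost everywhere in $U$. Since $U$ is convex and $F$ is locally Lipschitz, $F$ is Lipschitz on $U$ with this constant.
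\end{proof}

\section{The main algorithm}\label{sec:alg}

Let Assumption~\ref{as:F} hold, and fix $\veps\in(0,1]$. We use the parameters
\begin{equation}\label{eq:param}
\delta\coloneqq\frac{\veps}{1000\,dnR},\qquad\Lambda\coloneqq\log\frac1\delta,\qquad\gamma\coloneqq\frac{\veps}{1000\,d\Lambda},\qquad\lambda\coloneqq\frac1{4000\,d^2\Lambda^3}.
\end{equation}
Thus $\Lambda\ge6.9$ and $n\delta\le0.001$. The constants have not been optimized.

A \emph{state} is a pair $z=(c,\nu)\in\R^n\times\R^m$ with $c>0$. For each $r$ and $i\in I_r$, it determines
\begin{equation}\label{eq:state}
\begin{gathered}
T_r\coloneqq e^{\nu_r},\qquad\ell_i\coloneqq c_i/T_r,\qquad q_i\coloneqq e^{-\ell_i},\qquad x_i\coloneqq4(q_i+\delta),\\
\sigma_r\coloneqq\sum_{i\in I_r}(q_i+\delta),\qquad u_r\coloneqq T_r\Big(\Lambda+\sum_{i\in I_r}q_i(1+\ell_i)\Big).
\end{gathered}
\end{equation}
Decorations carry over: $q',x',u'$ belong to the state $z'$, and so on. We call $x$ the flow and $u$ the price vector. The demand of commodity $r$ is met exactly when $\sigma_r=1/4$. We express the demand constraint as $g(\sigma_r)\le0$, where
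\[
g(\sigma)\coloneqq(\sigma-\tfrac14)(\sigma-\tfrac34)=(\sigma-\tfrac12)^2-\tfrac1{16}.
\]
The curvature of $g$ will keep the flows bounded without any projection. Define $B=(B^c,B^\nu)$ by
\[
B^c_i(z)\coloneqq F_i(x)+u_r(2\sigma_r-1)\quad(i\in I_r),\qquad B^\nu_r(z)\coloneqq g(\sigma_r).
\]

\begin{algorithm}[ht]
\caption{Flow-price Bregman extragradient method}\label{alg:main}
\begin{algorithmic}[1]
\Require The parameters \eqref{eq:param} and $K\coloneqq\lceil7\Lambda/(\lambda\gamma)\rceil$.
\State Let $z_0$ be given by $c_i=R\log(4n)$ and $\nu_r=\log R$ for all $i$ and $r$.
\For{$k=0,\dots,K-1$}
\State Take two steps from the dual base point $(1-\lambda\gamma)z_k$:
\begin{equation}\label{eq:step}
z_k'\coloneqq(1-\lambda\gamma)z_k+\lambda B(z_k),\qquad z_{k+1}\coloneqq(1-\lambda\gamma)z_k+\lambda B(z_k').
\end{equation}
\EndFor
\State With $x$ the flow of $z_K$, return $y_i\coloneqq x_i/\sum_{j\in I_r}x_j$ for $i\in I_r$.
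\end{algorithmic}
\end{algorithm}

An iteration takes two evaluations of $F$ and $\OO(n)$ further operations. Each commodity uses only the costs of its own routes. Proposition~\ref{pr:inv} below shows that all iterates are states. We first record two elementary estimates.

\begin{lemma}\label{lem:elem}
The following statements hold.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item For $\ell>0$ and $j\in\{1,2\}$, we have $\ell^je^{-\ell}\le\Lambda^j(e^{-\ell}+\delta)$. Hence, if $\sigma_r\le1$, then
\[
\sum_{i\in I_r}q_i\ell_i^j\le\Lambda^j\qquad\text{and}\qquad\Lambda T_r\le u_r\le3\Lambda T_r.
\]
\item The function $\log(e^{-\ell}+\delta)$ is decreasing and $1$-Lipschitz in $\ell\in\R$. For $\ell>0$, it is $\Lambda$-Lipschitz as a function of $\log\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality is clear for $\ell\le\Lambda$. For $\ell\ge\Lambda\ge2$, the function $\ell^je^{-\ell}$ decreases, so it is at most $\Lambda^j\delta$. Summation gives the rest of (a). Part (b) follows by differentiation and (a).
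\end{proof}

The function $\psi$ in \eqref{eq:psi} plays the role of the conjugate of a distance-generating function. Its Bregman divergence is
\[
D(z,z')\coloneqq\psi(z)-\psi(z')-\inner{\nabla\psi(z')}{z-z'}.
\]

\begin{lemma}\label{lem:geom}
Let $z,z'$ be states, and put $\varphi(t)\coloneqq e^t-1-t$.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item We have $\nabla\psi(z)=(-q,u)$. The second derivative of $\psi$ at $z$ in the direction $(\dot c,\dot\nu)$ is
\[
\sum_r\Big[\frac1{T_r}\sum_{i\in I_r}q_i(\dot c_i-c_i\dot\nu_r)^2+u_r\dot\nu_r^2\Big].
\]
\item We have $D(z,z')=\sum_r\big[T_r\KL(q'_{I_r},q_{I_r})+u_r'\varphi(\nu_r-\nu_r')\big]\ge0$.
\item We have $\inner{\nabla\psi(z)-\nabla\psi(z')}{B(z)-B(z')}\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), it suffices to treat one commodity, so we omit $r$. Along the given direction, $\dot\ell_i=(\dot c_i-c_i\dot\nu)/T$ and $\dot q_i=-q_i\dot\ell_i$. This gives $\dot\psi=u\dot\nu-\inner{q}{\dot c}$ and $\dot u=u\dot\nu-\sum_iq_ic_i\dot\ell_i$, and (a) follows. Part (b) follows from the identities
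\[
\psi(z')+\inner{q'}{c'}=u',\qquad\psi(z)+\inner{q'}{c}=T\KL(q',q)+e^{\nu-\nu'}u'.
\]
Finally, $g$ is quadratic with $g'(\sigma)=2\sigma-1$, so the inner product in (c) equals
\[
-\tfrac14\inner{F(x)-F(x')}{x-x'}-\sum_r(u_r+u_r')(\sigma_r-\sigma_r')^2\le0.\qedhere
\]
\end{proof}

Next we show that \eqref{eq:step} has a fixed point whose flow is close to an equilibrium for each commodity.

\begin{proposition}\label{pr:rest}
There is a state $z^*$ with $B(z^*)=\gamma z^*$ such that, for every $r$,
\begin{gather}
\frac1{4\Lambda}\le T_r^*\le R,\qquad\Big|\sum_{i\in I_r}x_i^*-1\Big|\le0.032\,\frac\veps d,\label{eq:rest1}\\
\sum_{i\in I_r}x_i^*F_i(x^*)\le(1+0.05\veps)\min_{i\in I_r}F_i(x^*).\label{eq:rest2}
\end{gather}
\end{proposition}

\begin{proof}
\textbf{Existence.} Parametrize the states by $(q,\nu)$. For a small $q_{\min}>0$, consider the nonempty compact convex set defined by $q_i\ge q_{\min}$, $\sigma_r\le5/8$ and $|\nu_r|\le1/\gamma$. On this set, define the continuous maps
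\[
\Phi_i\coloneqq F_i(x)+u_r(2\sigma_r-1)-\gamma T_r\ell_i,\qquad\Psi_r\coloneqq\gamma\nu_r-g(\sigma_r).
\]
The quantities $F_i(x)$, $u_r$ and $1/T_r$ are bounded independently of $q_{\min}$. We can therefore choose $q_{\min}$ so that $\Phi_i<0$ whenever $q_i=q_{\min}$.

A variational inequality with a continuous map on a nonempty compact convex set has a solution \citep[Corollary~2.2.5]{FP03}. Take one for $(\Phi,\Psi)$. Since $|g(\sigma_r)|<1$, the bounds on $\nu_r$ are inactive, and $\Psi=0$. Moreover, there are multipliers $\mu_r\ge0$, vanishing unless $\sigma_r=5/8$, such that $\Phi_i+\mu_r\ge0$, with equality if $q_i>q_{\min}$. In particular, $\Phi\le0$. If $\sigma_r=5/8$, then Lemma~\ref{lem:elem} gives $\sum_{i\in I_r}q_i\Phi_i\ge\Lambda T_r(0.6/4-\gamma)>0$, a contradiction. Thus $\mu_r=0$ and $\Phi=0$, which means $B(z^*)=\gamma z^*$.

\textbf{Estimates.} Fix $r$, and omit the index $r$ and the stars. We have $\sigma<5/8$ and
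\begin{equation}\label{eq:resteq}
g(\sigma)=\gamma\nu,\qquad F_i(x)=\pi+\gamma T\ell_i\quad(i\in I_r),\qquad\text{where }\pi\coloneqq u(1-2\sigma).
\end{equation}
If $\nu>0$, then $\sigma<1/4$, so $R\ge F_i(x)\ge\pi\ge\Lambda T/2\ge T$. If $\nu\le0$, then $\sigma\ge1/4$, so some $i\in I_r$ has $q_i\ge0.24/n\ge\delta$. For this route, $\ell_i\le\Lambda$ and $1\le F_i(x)\le4\Lambda T$. In both cases $1/(4\Lambda)\le T\le R$, and hence $|\nu|\le\Lambda$. It follows that $|\sigma-\frac14|/8\le|g(\sigma)|\le\gamma\Lambda$, which proves \eqref{eq:rest1}.

In particular, $\pi\ge\Lambda T/3$. By \eqref{eq:resteq}, every route costs at least $\max\{\pi,1\}$, and routes with $\ell_i\le\Lambda$ cost at most $(1+3\gamma)\pi$. The remaining routes have $x_i\le8\delta$. Therefore
\[
\sum_{i\in I_r}x_iF_i(x)\le(1+0.032\veps)(1+3\gamma)\pi+8n\delta R\le(1+0.05\veps)\max\{\pi,1\}.\qedhere
\]
\end{proof}

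\section{Convergence analysis}\label{sec:conv}

In Section~\ref{sec:general}, we find a region that the iterates never leave, and we show that $D(\cdot,z^*)$ contracts there. Section~\ref{sec:complexity} derives the complexity bounds, and Section~\ref{sec:lower} gives the lower bound.

\subsection{General convergence properties}\label{sec:general}

Put $\Gamma\coloneqq40d\Lambda$ and $\rho\coloneqq2\lambda\Gamma=1/(50d\Lambda^2)$. We call a state $z$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sigma_r\le\tfrac34,\qquad-\tfrac1{16}\le\gamma\nu_r\le\tfrac3{16},\qquad F_i(x)\le\Gamma c_i\qquad\text{for all $r$ and $i$}.
\end{equation}
The last condition reads $q_i\le\exp(-F_i(x)/(\Gamma T_r))$. It says that a route which is very expensive for its commodity has already been emptied. The first condition implies $\ell_i\ge\log(4/3)$, so that $T_r\le4c_i$.

For an admissible $z$, consider the convex set of states
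\[
N(z)\coloneqq\{\tilde z\mid|\tilde c_i-c_i|\le\rho c_i,\ |\tilde\nu_r-\nu_r|\le\rho\ \text{ for all $i$ and $r$}\}.
\]
Every $\tilde z\in N(z)$ satisfies $|\log\tilde\ell_i-\log\ell_i|\le3\rho$. By Lemma~\ref{lem:elem}(b),
\begin{equation}\label{eq:near}
\norm{\log\tilde x-\log x}_\infty\le3\rho\Lambda<\frac1{100d}.
\end{equation}
Together with \eqref{eq:loglip}, this shows that
\begin{equation}\label{eq:stable}
\text{on $N(z)$, each of $T_r,\,c_i,\,\ell_i,\,x_i,\,\sigma_r,\,F_i(x)$ is within a factor $e^{0.01}$ of its value at $z$.}
\end{equation}
In particular, $\tilde\sigma_r\le0.76$, so Lemma~\ref{lem:elem}(a) applies throughout $N(z)$.

\begin{proposition}\label{pr:inv}
Let $z$ be admissible, and let $z'$ and $z^+$ be the two points produced from $z$ by \eqref{eq:step}. Then $z',z^+\in N(z)$, and $z^+$ is admissible.
\end{proposition}

\begin{proof}
Let $\hat z\in N(z)$ and $\tilde z\coloneqq(1-\lambda\gamma)z+\lambda B(\hat z)$. Both $g(\hat\sigma_r)$ and $\gamma\nu_r$ lie in $[-\frac1{16},\frac3{16}]$. So does their convex combination $\gamma\tilde\nu_r$, and $|\tilde\nu_r-\nu_r|\le\lambda/4$. By \eqref{eq:stable}, we have $\hat u_r\le3\Lambda\hat T_r\le13\Lambda c_i$, and
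\[
|\tilde c_i-c_i|\le\lambda(\gamma+1.02\,\Gamma+13\Lambda)c_i\le\rho c_i.
\]
Thus $\tilde z\in N(z)$. Taking $\hat z=z$ and then $\hat z=z'$, we obtain $z',z^+\in N(z)$ and the second condition of \eqref{eq:adm} for $z^+$.

\textbf{The bound on the costs.} Since costs are positive,
\[
\ell_i^+\ge(1-\lambda\gamma)e^{-\lambda/4}\ell_i-\lambda u_r'/T_r^+\ge e^{-\lambda}\ell_i-4\lambda\Lambda.
\]
Lemma~\ref{lem:elem}(b) gives $x^+\le e^{5\lambda\Lambda}x$. This bound on the growth of the flow does not involve $\Gamma$. By Assumption~\ref{as:F}(b) and (c),
\[
F_i(x^+)\le e^{5d\lambda\Lambda}F_i(x)\le(1+6d\lambda\Lambda)F_i(x).
\]
On the other hand, $c_i^+\ge(1-14\lambda\Lambda)c_i+\frac\lambda2F_i(x)$. Using $\Gamma c_i\ge F_i(x)$, we get
\[
\Gamma c_i^+\ge(1-14\lambda\Lambda+20d\lambda\Lambda)F_i(x)\ge F_i(x^+).
\]

\textbf{The bound on the total flow.} If $\sigma_r\le0.7$, then $\sigma_r^+\le3/4$ by \eqref{eq:stable}. Otherwise $\sigma_r'\in[0.69,0.76]$. Then $2\sigma_r'-1\ge0.38$ and $\nu_r^+-\nu_r\le\lambda(\sigma_r'-\frac12)^2\le0.07\lambda$, so that
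\[
\ell_i^+\ge(1-\lambda\gamma)e^{-0.07\lambda}\ell_i+0.38\,\lambda u_r'/T_r^+\ge e^{-\lambda/9}\ell_i+\lambda\Lambda/3.
\]
Put $\hat q_i\coloneqq\exp(-e^{-\lambda/9}\ell_i)$. We have $q_i^+\le e^{-\lambda\Lambda/3}\hat q_i$, and Lemma~\ref{lem:elem}(b) gives $\hat q_i+\delta\le e^{\lambda\Lambda/9}(q_i+\delta)$. Consequently,
\[
\sigma_r^+\le e^{-2\lambda\Lambda/9}\sigma_r+n\delta\lambda\Lambda/3\le\sigma_r,
\]
because $\sigma_r>0.7$ and $n\delta\le0.001$.
\end{proof}

The next result is the relative Lipschitz inequality that extragradient methods require. Here it is a consequence of Assumption~\ref{as:F}.

\begin{proposition}\label{pr:rel}
In the setting of Proposition~\ref{pr:inv}, we have $D(z^+,z')\le\frac12D(z,z')$.
\end{proposition}

\begin{proof}
Define
\[
h_r\coloneqq\Big(\sum_{i\in I_r}\big(\sqrt{q_i'}-\sqrt{q_i}\big)^2\Big)^{1/2},\qquad a_r\coloneqq|\nu_r'-\nu_r|,\qquad A\coloneqq\sum_rT_r(h_r^2+a_r^2).
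\]
We have $\varphi(t)\ge t^2/3$ for $|t|\le1$, and $u_r'\ge\Lambda T_r'\ge3T_r$. Hence Lemma~\ref{lem:geom}(b) and \eqref{eq:KL} give $D(z,z')\ge A$.

The vector $z^+-z'=\lambda(B(z')-B(z))$ has components $\lambda(f_i+b_r)$ and $\lambda p_r$, where
\[
f_i\coloneqq F_i(x')-F_i(x),\qquad b_r\coloneqq u_r'(2\sigma_r'-1)-u_r(2\sigma_r-1),\qquad p_r\coloneqq g(\sigma_r')-g(\sigma_r).
\]
By Taylor's theorem and Lemmas~\ref{lem:geom}(a) and~\ref{lem:elem}(a), some $\tilde z\in N(z)$ satisfies
\begin{equation}\label{eq:taylor}
D(z^+,z')\le\frac{\lambda^2}2\sum_r\Big[\frac3{\tilde T_r}\sum_{i\in I_r}\tilde q_if_i^2+\frac{3b_r^2}{\tilde T_r}+3(\Lambda^2+\Lambda)\tilde T_rp_r^2\Big].
\end{equation}

\textbf{The cost term.} Lemma~\ref{lem:elem}(a) states that $q_i\ell_i\le\Lambda x_i/4$ at every state. With \eqref{eq:stable} and $F_i(x)\le\Gamma c_i=\Gamma T_r\ell_i$, it gives
\begin{gather}
\frac{3\tilde q_i}{\tilde T_r}=\frac{3\tilde q_i\tilde\ell_i}{\tilde c_i}\le\Gamma\Lambda\frac{x_i}{F_i(x)},\label{eq:w1}\\
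\frac{F_i(x)}{x_i}(x_i'-x_i)^2\le\frac{32\,\Gamma T_r\ell_i(q_i+q_i')}{x_i}\big(\sqrt{q_i'}-\sqrt{q_i}\big)^2\le17\,\Gamma\Lambda T_r\big(\sqrt{q_i'}-\sqrt{q_i}\big)^2.\label{eq:w2}
\end{gather}
Since $4\delta\le x_iF_i(x)\le3R$ and $nR\le1/\delta$, we have $\kappa(x)\le2+\Lambda$, and so $1.1\,d\kappa(x)\le2d\Lambda$. Proposition~\ref{pr:local} applies by \eqref{eq:near}. Combining it with \eqref{eq:w1} and \eqref{eq:w2}, we obtain
\[
\sum_r\frac3{\tilde T_r}\sum_{i\in I_r}\tilde q_if_i^2\le\Gamma\Lambda\cdot(2d\Lambda)^2\cdot17\,\Gamma\Lambda\,A=108800\,d^4\Lambda^6A.
\]

\textbf{The price and demand terms.} The Cauchy--Schwarz inequality gives $|p_r|\le|\sigma_r'-\sigma_r|\le2h_r$. The derivative of $q_i(1+\ell_i)$ with respect to $\sqrt{q_i}$ is $2\sqrt{q_i}\,\ell_i$. On the segment from $\sqrt q$ to $\sqrt{q'}$, convexity keeps $\sigma_r\le1$, so that $\sum_{i\in I_r}q_i\ell_i^2\le\Lambda^2$ there. Thus $|u_r'/T_r'-u_r/T_r|\le2\Lambda h_r$, and
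\[
|u_r'-u_r|\le\Lambda T_r(4a_r+2h_r),\qquad|b_r|\le|u_r'-u_r|+2u_r|\sigma_r'-\sigma_r|\le\Lambda T_r(4a_r+14h_r).
\]
The last two terms in the bracket of \eqref{eq:taylor} therefore sum over $r$ to at most $700\Lambda^2A$.

Altogether, $D(z^+,z')\le55000\,\lambda^2d^4\Lambda^6A\le A/2$.
\end{proof}

\begin{theorem}\label{th:linear}
Under Assumption~\ref{as:F}, Algorithm~\ref{alg:main} is well defined, and
\[
D(z_k,z^*)\le(1-\lambda\gamma)^k\,\delta^{-2}\qquad\text{for all }0\le k\le K.
\]
\end{theorem}

\begin{proof}
At $z_0$ we have $q_i=1/(4n)$, $0\le\gamma\nu_r\le\gamma\Lambda$ and $F_i(x)\le R\le c_i$. So $z_0$ is admissible, and by Proposition~\ref{pr:inv} so is every $z_k$.

Write $z=z_k$, $z'=z_k'$, $z^+=z_{k+1}$ and $\beta=\lambda\gamma\le1/2$. For every state $\tilde z$, the three-point identity reads
\[
D(\tilde z,z^*)=D(z',z^*)+\inner{\nabla\psi(z')-\nabla\psi(z^*)}{\tilde z-z'}+D(\tilde z,z').
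\]
We add this identity for $\tilde z=z^+,z,z^*$ with weights $1,-(1-\beta),-\beta$. Since $z^+-(1-\beta)z-\beta z^*=\lambda(B(z')-B(z^*))$, the result is
\begin{align*}
D(z^+,z^*)-(1-\beta)D(z,z^*)={}&\lambda\inner{\nabla\psi(z')-\nabla\psi(z^*)}{B(z')-B(z^*)}\\
&+D(z^+,z')-(1-\beta)D(z,z')-\beta D(z^*,z').
\end{align*}
The right-hand side is nonpositive by Lemma~\ref{lem:geom} and Proposition~\ref{pr:rel}.

It remains to bound $D(z_0,z^*)$ by Lemma~\ref{lem:geom}(b). Each KL term is at most $\log(4n)+1/4\le\Lambda$. Since $T_r^*\le R$, we also have $u_r^*\varphi(\log R-\nu_r^*)\le u_r^*R/T_r^*\le3\Lambda R$. Hence $D(z_0,z^*)\le4nR\Lambda\le\delta^{-2}$.
\end{proof}

\subsection{Iteration complexity for computing and selecting an equilibrium}\label{sec:complexity}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:F} hold, and let $\veps\in(0,1]$. Then Algorithm~\ref{alg:main} returns an $\veps$-equilibrium of $F$. The number of evaluations of $F$ is
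\[
\OO\Big(\frac{d^3}{\veps}\log^5\frac{2ndR}{\veps}\Big).
\]
\end{theorem}

\begin{proof}
The count is $2K$, so it follows from \eqref{eq:param}. Let $z=z_K$. Theorem~\ref{th:linear} gives $D(z,z^*)\le\delta^5$, and every term in Lemma~\ref{lem:geom}(b) obeys the same bound.

Since $u_r^*\ge\Lambda T_r^*\ge1/4$, we get $\varphi(\nu_r-\nu_r^*)\le4\delta^5<\varphi(-1)$. So $T_r\ge T_r^*/e\ge1/(4e\Lambda)\ge\delta$. By \eqref{eq:KL}, we then have $|\sqrt{q_i}-\sqrt{q_i^*}|\le\delta^2$. Hence $|q_i-q_i^*|\le2\delta^2$, and $\norm{\log x-\log x^*}_\infty\le2\delta$. Taking the final normalization and \eqref{eq:rest1} into account, we find
\[
\norm{\log y-\log x^*}_\infty\le4\delta+0.034\,\veps/d\le0.04\,\veps/d.
\]
Now \eqref{eq:loglip} and \eqref{eq:rest2} give, for every $r$,
\[
\sum_{i\in I_r}y_iF_i(y)\le e^{0.08\veps}(1+0.05\veps)\min_{i\in I_r}F_i(x^*)\le e^{0.17\veps}\min_{i\in I_r}F_i(y)\le(1+\veps)\min_{i\in I_r}F_i(y).\qedhere
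\]
\end{proof}

We turn to \ref{eq:bilevel}. As in \citet{SY25} and \citet{CHF26}, we regularize $F$ by a multiple of $H$.

\begin{assumption}\label{as:H}
The set $Q$ is nonempty. The operator $H\colon\R^n_+\to\R^n_+$ satisfies conditions \emph{(a)--(c)} of Assumption~\ref{as:F} with the same $d$, and $C_H\coloneqq\sum_r\max_{i\in I_r}H_i(\one)>0$.
\end{assumption}

The set $Q$ is nonempty whenever $F$ is continuous on $X$. The number $C_H$ bounds $\inner{H(y)}{x}$ for $x,y\in X$, and it serves as the unit of the upper-level gap.

\begin{theorem}\label{th:bilevel}
Let Assumptions~\ref{as:F} and~\ref{as:H} hold, and let $\veps,\veps_H\in(0,1]$. Use Algorithm~\ref{alg:main} to compute a $1/(4d)$-equilibrium $y^0$ of $F$, and then a $\tau$-equilibrium $y$ of $F+\eta H$, where
\[
\eta\coloneqq\frac{\veps V(y^0)}{12\,dC_H},\qquad\tau\coloneqq\frac{\veps\veps_H}{109\,d^2}.
\]
Then the following statements hold:
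\begin{description}
\item[\textup{(a) Feasibility:}] $0\le\Gap(y,F,X)\le\max_{x\in X}\inner{F(y)}{y-x}\le\veps\inner{F(y)}{y}$.
\item[\textup{(b) Optimality:}] $\Gap(y,H,Q)\le\sup_{x\in Q}\inner{H(y)}{y-x}\le\veps_HC_H$.
\item[\textup{(c) Complexity:}] The number of evaluations of $F$ and $H$ is
\[
\OO\Big(\frac{d^5}{\veps\veps_H}\Big(d+\log\frac{nR}{\veps\veps_H}\Big)^5\Big).
\]
\end{description}
\end{theorem}

\begin{proof}
Write $V_0=V(y^0)$ and $G=F+\eta H$. We have $\eta C_H\le V_0\le nR$. So $G$ satisfies Assumption~\ref{as:F} with the same $d$ and with range $(1+4^dn)R$. Theorem~\ref{th:main} now gives (c). Since $y$ is a $\tau$-equilibrium of $G$, and $\min_{x\in X}\inner{G(y)}{x}\le V(y)+\eta C_H$, we have
\begin{equation}\label{eq:reg}
W(y)\le(1+\tau)(V(y)+\eta C_H),\qquad\max_{x\in X}\inner{G(y)}{y-x}\le\tau(V(y)+\eta C_H).
\end{equation}

We next compare the cost levels of $y$ and $y^0$. Let $v,w\in X$ and $t=1+1/d$. The inequality $\inner{F(v)-F(tw)}{v-tw}\ge0$ and Assumption~\ref{as:F}(c) imply
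\[
tV(v)\le t\inner{F(v)}{w}\le W(v)+t^{d+1}W(w)\le W(v)+4W(w).
\]
Apply this to $(v,w)=(y,y^0)$ and to $(v,w)=(y^0,y)$. Using \eqref{eq:reg}, $\tau\le1/(4d)$ and $W(y^0)\le(1+\frac1{4d})V_0$, we obtain
\begin{equation}\label{eq:levels}
V(y)\le9dV_0,\qquad V_0\le6dW(y).
\end{equation}

\textbf{Proof of (a).} By \eqref{eq:levels}, we have $\eta C_H\le\veps W(y)/2$. So \eqref{eq:reg} gives $W(y)-V(y)\le\tau W(y)+\eta C_H\le\veps W(y)$.

\textbf{Proof of (b).} For $x\in Q$, monotonicity gives $\inner{F(y)}{y-x}\ge\inner{F(x)}{y-x}\ge0$. By \eqref{eq:reg} and \eqref{eq:levels},
\[
\inner{H(y)}{y-x}\le\tau\Big(\frac{V(y)}\eta+C_H\Big)\le\tau C_H\Big(\frac{108d^2}\veps+1\Big)\le\veps_HC_H.\qedhere
\]
\end{proof}

\begin{remark}
For fixed $d$ and a budget of $k$ evaluations, the choice $\veps=k^{-b}$ allows $\veps_H=\widetilde\OO(k^{-(1-b)})$. These are the exponents of \citet{CHF26}. As in their results without weak sharpness, the rate in (b) is only an upper bound, since $y$ need not lie in $Q$. Also, (a) concerns the total gap and not each commodity separately.
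\end{remark}

For bounded costs, the elasticity assumption can be removed by smoothing along rays. The price is a small perturbation of the flow and a stronger oracle.

\begin{corollary}\label{co:rough}
Let $F\colon\R^n_+\to[1,R]^n$ be monotone and nondecreasing, possibly discontinuous. For $\veps\in(0,1]$, put
\[
d\coloneqq\frac{\log(3R/\veps)}{\log(1+\veps)},\qquad\bar F(x)\coloneqq d\int_1^\infty t^{-d-1}F(tx)\,\mathrm dt.
\]
With $\OO(\veps^{-4}\log^8(2nR/\veps))$ exact evaluations of $\bar F$, one can find $y\in X$ such that
\[
\sum_{i\in I_r}y_iF_i(y)\le(1+\veps)\min_{i\in I_r}F_i\big((1+\veps)y\big)\qquad\text{for every }r.
\]
\end{corollary}

\begin{proof}
The operator $\bar F$ is monotone and nondecreasing, with values in $[1,R]^n$. For $s\ge1$, a change of variables gives $\bar F(sx)=s^dd\int_s^\infty t^{-d-1}F(tx)\,\mathrm dt\le s^d\bar F(x)$. Splitting the integral at $1+\veps$, we find
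\[
F(y)\le\bar F(y)\le F((1+\veps)y)+R(1+\veps)^{-d}\one\le(1+\veps/3)F((1+\veps)y).
\]
It remains to apply Theorem~\ref{th:main} to $\bar F$ with tolerance $\veps/3$.
\end{proof}

\subsection{A lower complexity bound}\label{sec:lower}

We adapt the resisting-oracle argument of \citet{Nem92}; see also \citet{OX21}. The usual rotations do not preserve Assumption~\ref{as:F}, so we hide the instance in bounded vectors with disjoint supports.

\begin{theorem}\label{th:lower}
Let $k\ge1$, and let $X$ consist of $2(k+1)^2$ commodities with two routes each. Consider a deterministic method that evaluates $F$ at $k$ points of $\R^n_+$ and returns $y\in X$. There is an affine $F$ satisfying Assumption~\ref{as:F} with $d=1$ and $R=35$ for which
\[
W(y)-V(y)\ge\frac{V(y)}{24(k+1)}.
\]
In particular, $y$ is not an $\veps$-equilibrium if $\veps<1/(24(k+1))$.
\end{theorem}

\begin{proof}
Put $J=k+1$ and $N=2J$. Index the commodities by $(j,l)$, with $1\le j\le J$ and $1\le l\le N$, and denote their route flows by $x_{jl}^+$ and $x_{jl}^-$. Given $a_1,\dots,a_J\in[-1,1]^N$, define
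\[
s_j\coloneqq\frac1N\sum_l(x_{jl}^++x_{jl}^-),\qquad\xi_j\coloneqq\frac1N\sum_la_{jl}(x_{jl}^+-x_{jl}^-),
\]
with the conventions $s_0=s_{J+1}=\xi_{J+1}=0$ and $\xi_0=1/2$. Let
\[
F_{jl}^\pm(x)\coloneqq2+s_{j-1}+2s_j+s_{j+1}\pm a_{jl}\,\theta_j,\qquad\theta_j\coloneqq\xi_{j+1}-\xi_{j-1}.
\]
This map is affine with nonnegative coefficients, $F(0)\ge\one$ and $F(4\cdot\one)\le35\cdot\one$. The terms in $\xi$ form a skew-symmetric part, so
\[
\inner{F(x)-F(x')}{x-x'}=N\sum_{j=0}^J(s_j-s_j'+s_{j+1}-s_{j+1}')^2\ge0.
\]
Thus Assumption~\ref{as:F} holds with $d=1$ and $R=35$.

Let $x^1,\dots,x^k$ be the queries, and put $x^J\coloneqq y$. Once $x^j$ is known, choose $a_j$ as a vertex of the polytope of vectors in $[-1,1]^N$ for which $\xi_j(x^1)=\dots=\xi_j(x^j)=0$. At least $N-J$ of its coordinates equal $\pm1$, so $\norm{a_j}_1\ge N/2$. These choices ensure that $\xi_j(x^t)=0$ for all $j\ge t$. Hence $F(x^t)$ depends only on $a_1,\dots,a_t$, and all answers are consistent with the final operator.

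At the output, $\xi_J=\xi_{J+1}=0$. The $\theta_j$ with odd $j$ therefore sum to $-1/2$, and those with even $j$ sum to $-\xi_1$. Also, $\sum_j\theta_j\xi_j=-\xi_1/2$. It follows that
\[
W(y)-V(y)=N\sum_j\theta_j\xi_j+\sum_j\norm{a_j}_1|\theta_j|\ge-\frac N2\xi_1+\frac N2\Big(\frac12+|\xi_1|\Big)\ge\frac N4.
\]
Each commodity has a route of cost at most $6$, so $V(y)\le6JN$. This proves the claim.
\end{proof}

\section{Applications}\label{sec:app}

We relate the assumptions to the two types of problems tested by \citet{CHF26}. We report no numerical experiments.

\subsection{Nash equilibrium problems}

Lipschitz monotone games on a product of simplices are covered after a shift, whatever the signs of their costs. Let $F^0$ be monotone on $\R^n_+$, and let $L>0$ satisfy $\norm{F^0(x)-F^0(x')}_\infty\le L\norm{x-x'}_1$ and $\norm{F^0(0)}_\infty\le L$. Define
\[
F(x)\coloneqq F^0(x)/L+2(1+\norm{x}_1)\one.
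\]
This operator is monotone and nondecreasing, and $F(x)\ge(1+\norm{x}_1)\one$. For $t\ge1$,
\[
F(tx)\le F(x)+3(t-1)\norm{x}_1\one\le(3t-2)F(x)\le t^3F(x).
\]
So Assumption~\ref{as:F} holds with $d=3$ and $R=3+12n$. The added term is a constant multiple of $\one$ on $X$. Hence the solution set is unchanged, and the gaps are only divided by $L$. The same shift applies to a Lipschitz monotone upper-level operator.

\subsection{Traffic equilibrium problems}

Let $\Delta$ be the arc-route incidence matrix, let $b_r>0$ be the demands, and let $t(f)$ be the vector of arc travel times at the arc flow $f$. With route flows $h_i=b_rx_i$, we take
\[
F_i(x)\coloneqq\alpha\,b_r\,[\Delta^\top t(\Delta h)]_i\qquad(i\in I_r),
\]
where $\alpha>0$ normalizes $\min_iF_i(0)$ to $1$. If $t(0)>0$ and $t$ satisfies conditions (a)--(c), then $F$ satisfies Assumption~\ref{as:F}. An example is
\[
t_a(f)=t_a^0\big(1+0.15(f_a/\mathrm{cap}_a)^{n_a}\big)+[Mf]_a,
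\]
where $n_a>0$, the matrix $M$ is nonnegative, and $M+M^\top$ is positive semidefinite. Here $d=\max\{1,\max_an_a\}$, so $d=4$ for the standard Bureau of Public Roads function. The matrix $M$ need not be symmetric, and exponents $n_a<1$ are allowed. Capacities, free-flow times, demands and interaction coefficients affect Theorem~\ref{th:main} only through $\log R$.

\begin{remark}
If the network is acyclic and all origin-destination paths are allowed, the routes need not be listed. The update \eqref{eq:step} preserves the form $c_i=b_r\sum_{a\in i}\vartheta_a+\chi_r$, with one number $\vartheta_a$ per arc and one number $\chi_r$ per commodity. The sums $\sum_iq_i$, $\sum_{i\ni a}q_i$ and $\sum_iq_ic_i$ over $I_r$ then follow from the forward and backward recursions of logit network loading \citep{Dial71}. The contribution of $\delta$ is found by counting paths. With $E$ arcs, an iteration takes $\OO(mE)$ operations and two evaluations of $t$. The number $n$ of routes may be exponential, but only $\log n$ enters the iteration count.
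\end{remark}

\section{Conclusions}\label{sec:concl}

For monotone, positive and nondecreasing costs on a product of simplices, bounded elasticity can replace Lipschitz continuity. For fixed elasticity, an $\veps$-equilibrium for every commodity is computed with $\widetilde\OO(1/\veps)$ evaluations, and this order is optimal up to logarithms for deterministic methods in high dimension. The same method selects an equilibrium with $\widetilde\OO(1/(\veps\veps_H))$ evaluations. We have not shown that the powers of $d$, the logarithmic factors or the selection bound are optimal. It also remains open whether the rate improves to $\widetilde\OO(\veps^{-1/2})$ under Assumption~\ref{as:F} when $F$ is a gradient.

\begin{thebibliography}{99}\small

\bibitem[Antonakopoulos et~al.(2019)]{ABM19}
Antonakopoulos, K., Belmega, E.V., Mertikopoulos, P.: An adaptive mirror-prox method for variational inequalities with singular operators. NeurIPS (2019)

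\bibitem[Bilu and Linial(2006)]{BL06}
Bilu, Y., Linial, N.: Lifts, discrepancy and nearly optimal spectral gap. Combinatorica 26, 495--519 (2006)

\bibitem[Boob et~al.(2019)]{BSW19}
Boob, D., Sawlani, S., Wang, D.: Faster width-dependent algorithm for mixed packing and covering LPs. NeurIPS (2019). arXiv:1909.12387

\bibitem[Bo\c{t} et~al.(2026)]{BCCH26}
Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819

\bibitem[Cen et~al.(2021)]{CWC21}
Cen, S., Wei, Y., Chi, Y.: Fast policy extragradient methods for competitive games with entropy regularization. NeurIPS (2021)

\bibitem[Chen et~al.(2026)]{CHF26}
Chen, K., Hori, A., Fukuda, E.H.: A Bregman inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv preprint (September 2026)

\bibitem[Cohen et~al.(2021)]{CST21}
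Cohen, M.B., Sidford, A., Tian, K.: Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. ITCS (2021)

\bibitem[Cortild et~al.(2025)]{CMS25}
Cortild, D., Marschner, M., Staudigl, M.: Regularization methods for solving hierarchical variational inequalities with complexity guarantees. arXiv:2512.20772

\bibitem[Dafermos(1980)]{Dafermos80}
Dafermos, S.: Traffic equilibrium and variational inequalities. Transp. Sci. 14, 42--54 (1980)

\bibitem[Diakonikolas and Kornowski(2026)]{DK26}
Diakonikolas, J., Kornowski, G.: Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805

\bibitem[Dial(1971)]{Dial71}
Dial, R.B.: A probabilistic multipath traffic assignment model which obviates path enumeration. Transp. Res. 5, 83--111 (1971)

\bibitem[Facchinei and Pang(2003)]{FP03}
Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)

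\bibitem[Fischer et~al.(2010)]{FRV10}
Fischer, S., R\"acke, H., V\"ocking, B.: Fast convergence to Wardrop equilibria by adaptive sampling methods. SIAM J. Comput. 39, 3700--3735 (2010)

\bibitem[Korpelevich(1976)]{Kor76}
Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12, 747--756 (1976)

\bibitem[Lu et~al.(2018)]{LFN18}
Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. 28, 333--354 (2018)

\bibitem[Marques Alves et~al.(2025)]{ACF25}
Marques Alves, M., Chen, K., Fukuda, E.H.: An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv preprint (2025)

\bibitem[Nemirovski(1992)]{Nem92}
Nemirovski, A.: Information-based complexity of linear operator equations. J. Complexity 8, 153--175 (1992)

\bibitem[Nemirovski(2004)]{Nem04}
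Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15, 229--251 (2004)

\bibitem[Nguyen and Dupuis(1984)]{ND84}
Nguyen, S., Dupuis, C.: An efficient method for computing traffic equilibria in networks with asymmetric transportation costs. Transp. Sci. 18, 185--202 (1984)

\bibitem[Ouyang and Xu(2021)]{OX21}
Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1--35 (2021)

\bibitem[Samadi and Yousefian(2025)]{SY25}
Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. SIAM J. Optim. 35 (2025)

\bibitem[Sherman(2017)]{Sherman17}
Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 452--460 (2017)

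\bibitem[Smith(1979)]{Smith79}
Smith, M.J.: The existence, uniqueness and stability of traffic equilibria. Transp. Res. B 13, 295--304 (1979)

\bibitem[Young(2014)]{Young14}
Young, N.E.: Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015

\end{thebibliography}

\end{document}
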